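# Normalized Hebbian Learning and the Kernel Similarity Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel similarity matching, a neural network must learn a code whose inner products reproduce a given kernel, using a stream of inputs and local, correlation-based updates. One existing network relies on random Fourier features, which confines it to shift-invariant kernels and to the Monte Carlo rate. The other, due to Luther and Seung, handles general kernels but has no guarantee of convergence or accuracy. We solve the problem for every bounded kernel with a single normalized Hebbian rule. Its objective satisfies a global Polyak–Łojasiewicz inequality, and the online rule converges with polynomially many samples. For Gaussian and Matérn kernels on a sphere, with an input density bounded above and below, a network of width $O(m\log m)$ matches the reconstruction error of rank-$m$ kernel PCA up to a constant. We also prove that the Luther–Seung network has an error floor that no width or learning rate removes. For the Gaussian kernel, this holds for every input distribution other than a point mass.

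## 1 Introduction

A basic question about learning in neural circuits is which representations can be acquired when each synapse sees only the two neurons that it connects. Similarity matching provides a precise setting for this question. Given a positive semidefinite kernel $k$ and an input distribution $\mu$, one seeks a code $z(x)\in\mathbb R^N$ with small *strain*

$$
\mathcal S(z)=\mathbb E\big(k(x,x')-z(x)^\top z(x')\big)^2,\qquad x,x'\sim\mu\ \text{independent}. \tag{1}
$$

Inputs arrive one at a time, and the updates must be local. For the linear kernel, (1) is principal component analysis (PCA), and Hebbian networks for it are well developed (Pehlevan et al., 2015, 2018).

Nonlinear kernels have been harder. Bahroun et al. (2017) feed random Fourier features to a linear network. This requires a shift-invariant kernel, and $N$ such features have expected strain of order $1/N$. Luther and Seung (2022) use neurons that compare the input with stored templates $w_1,\dots,w_N$, and train them by descent-ascent on an upper bound for (1). They treat convergence as an empirical matter and observe that the error stops decreasing as the width grows. They suggest that more faithful codes might be obtained by relaxing the restriction to correlation-based rules. This leaves open whether a correlation-based network can provably match an arbitrary kernel, and whether it can improve on the random-feature rate.

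We answer both questions positively. Our network has $N$ principal neurons with activities $y$ and $N$ interneurons with activities $z$. They are reciprocally connected through a matrix $U$ with unit rows $u_i$. Principal neuron $i$ receives the template response

$$
h_i(x)=k(w_i,x)/\sqrt{k(w_i,w_i)} .
$$

During learning it also receives a little noise, so the input is $\tilde h=h(x)+\sigma\xi$, where $\xi$ has independent uniform $\pm1$ entries. The activities follow $\dot y=\tilde h-Uz$ and $\dot z=U^\top y-z$. For invertible $U$ this is a damped linear oscillator, which settles at

$$
z=U^{-1}\tilde h,\qquad y=U^{-\top}z. \tag{2}
$$

The only plasticity is Hebb's rule followed by normalization at each neuron:

$$
u_i\leftarrow\frac{u_i+\eta\,y_i z}{\|u_i+\eta\,y_i z\|},\qquad i=1,\dots,N. \tag{3}
$$

To first order in $\eta$, this reads $\Delta U_{ij}=\eta\,y_i(z_j-\tilde h_iU_{ij})$. The learned code is the interneuron activity $z_U(x)=U^{-1}h(x)$. The templates can simply be the first $N$ inputs.

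Rule (3) never compares two inputs or two templates, so its connection with (1) needs explanation. By (2), each template response is the projection of the code on a unit vector. The feature map of the kernel has the same property. Rule (3) is projected stochastic gradient descent on the energy $\mathbb E\|z\|^2$. We show that, given enough templates, a low-energy code with this property must be close to an isometric copy of the feature map.

We make three contributions. First, we bound the error of the code for every bounded kernel, and we prove global convergence of (3) with a finite-sample guarantee. Second, we show that the width is optimal up to a logarithmic factor for standard kernels on spheres. For the Gaussian kernel there, strain $\varepsilon$ requires only polylogarithmic width, compared with order $1/\varepsilon$ for random features. Third, we prove that the plateau of the Luther–Seung network is a property of all its equilibria.

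### 1.1 Related Literature

Convergence theory for Hebbian PCA includes rates for Oja's (1982) single neuron (Chou and Wang, 2020) and global convergence of the averaged linear similarity matching dynamics (Centorrino et al., 2025; Lipshutz and Lipshutz, 2026). The closest work to ours is Luther and Seung (2022). They describe their method as biased, without proof, and tentatively relate the plateau to instability of descent-ascent.

The Nyström method (Williams and Seeger, 2001) also builds a code from template responses, but it factorizes the Gram matrix of the templates. Online kernel methods use incremental matrix inversion (Engel et al., 2004), Sanger's nonlocal rule (Kim et al., 2005), or random features (Ullah et al., 2018).

Several of our ingredients are known. Circuit (2) is the whitening circuit of Plumbley (1993), Pehlevan and Chklovskii (2015) and Lipshutz et al. (2023). We replace its weight decay by row normalization and read the code from the interneurons. At equilibrium it decorrelates the principal neurons, as in Barlow and Földiák (1989). The convex program underlying the energy, with its optimality condition and dual, appears in differential privacy (Yuan et al., 2016; Denisov et al., 2022). Our width bounds use positive quadrature arguments (Mhaskar et al., 2001; Hayakawa, 2021; Hayakawa et al., 2022).

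### 1.2 Organization

§2 gives the setting. §3 bounds the error of a code by its energy, and §4 shows that the network minimizes the energy. §5 establishes the error floor. §6 treats specific kernels. §7 contains the main proofs, and §8 concludes. Auxiliary facts are in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for Hilbert space and Hilbert–Schmidt norms, with inner product $\langle\cdot,\cdot\rangle$. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. The uniform probability measure on $\mathbb S^{d-1}$, $d\ge2$, is $\omega$. Constants $c,C>0$ may vary between occurrences, and $\widetilde O$ hides logarithmic factors.

## 2 Settings and Assumptions

**Assumption 2.1 (Bounded Kernel).** We have $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into a separable Hilbert space $\mathcal H$, and $0<k(x,x)\le1$ for $\mu$-almost every $x$.

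By enlarging $\mathcal H$, we may take it to be infinite-dimensional. Define $\Phi:L^2(\mu)\to\mathcal H$ by $\Phi f=\mathbb E[f(x)\phi(x)]$. The kernel operator $K=\Phi^*\Phi$ and the second moment $\Sigma=\Phi\Phi^*$ share their nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $\operatorname{tr}K\le1$. Put $\tau_m=\sum_{j>m}\lambda_j$.

For a square-integrable code $z$, define $Zf=\mathbb E[f(x)z(x)]$ and $\hat K=Z^*Z$, so that $\mathcal S(z)=\|K-\hat K\|^2$.

**Definition 2.2 (Distortion).** The distortion of $z$ is

$$
\mathcal D(z)=\inf_O\ \mathbb E\|Oz(x)-\phi(x)\|^2,
$$

where $O$ ranges over linear isometries from $\mathbb R^N$ into $\mathcal H$.

This is the reconstruction error minimized by uncentered kernel PCA. Every $N$-dimensional code has $\mathcal D(z)\ge\tau_N$, and kernel PCA attains equality. Distortion also controls strain. The identity $K-\hat K=(\Phi-OZ)^*\Phi+(OZ)^*(\Phi-OZ)$ gives

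$$
\mathcal S(z)\le\mathcal D(z)\big(2+\sqrt{\mathcal D(z)}\big)^2. \tag{4}
$$

Fix templates with $k(w_i,w_i)>0$. Let $\psi_i=\phi(w_i)/\|\phi(w_i)\|$ and $(\Psi v)_i=\langle\psi_i,v\rangle$, so that $h(x)=\Psi\phi(x)$. We measure the quality of the templates by

$$
\beta=\inf_{p\in\mathbb R_+^N}d_B(X_p,\Sigma)^2,\qquad X_p=\sum_i p_i\,\psi_i\otimes\psi_i, \tag{5}
$$

where $d_B$ is the Bures distance, reviewed in Appendix A. Taking $p=0$ shows that $\beta\le\operatorname{tr}K$. The weights $p$ appear only in the analysis.

**Assumption 2.3 (Nondegenerate Input).** We have $0\le\sigma\sqrt N\le1$. The matrix $A=\mathbb E\,\tilde h\tilde h^\top=\Psi\Sigma\Psi^*+\sigma^2I$ satisfies $A\succeq sI$ for some $s\in(0,1]$.

If $\sigma>0$, one can always take $s=\sigma^2$. Let $\mathcal M$ be the set of invertible $N\times N$ matrices with unit rows. The energy and its infimum are

$$
F(U)=\mathbb E\|U^{-1}\tilde h\|^2=\operatorname{tr}\big(A(UU^\top)^{-1}\big),\qquad F_*=\inf_{\mathcal M}F .
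$$

## 3 Distortion Analysis

Our first result turns an optimization error into a guarantee for the code.

**Theorem 3.1 (Distortion).** Under Assumptions 2.1 and 2.3, every $U\in\mathcal M$ satisfies

$$
\mathcal D(z_U)\le\beta+3\sigma\sqrt N+F(U)-F_* .
$$

The theorem rests on two propositions, proved in §7.1 and §7.2.

**Proposition 3.2.** Every $U\in\mathcal M$ satisfies $\mathcal D(z_U)\le2\beta+\mathbb E\|z_U\|^2-\operatorname{tr}K$.

**Proposition 3.3.** We have $\sqrt{F_*}\le\sqrt{\operatorname{tr}K-\beta}+\sigma\sqrt N$.

*Proof of Theorem 3.1.* Since $\operatorname{tr}K\le1$ and $\sigma\sqrt N\le1$, Proposition 3.3 gives $F_*\le\operatorname{tr}K-\beta+3\sigma\sqrt N$. Also $\mathbb E\|z_U\|^2\le F(U)$. Substitute both bounds into Proposition 3.2. ∎

For templates drawn from the data, $\beta$ tends to zero without any smoothness assumption.

**Theorem 3.4 (Random Templates).** Under Assumption 2.1, if the templates are independent draws from $\mu$, then

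$$
\mathbb E\beta\le\sum_j\min\Big\{2\lambda_j,\frac1N\Big\}\le\inf_{m\ge0}\Big\{2\tau_m+\frac mN\Big\}.
$$

The proof is in §7.3. In general, both terms are necessary up to constants for every linear readout of $N$ sampled templates, including the Nyström method. The bound $\mathcal D\ge\tau_N$ accounts for the spectral tail. For the sampling term, take $k(x,x')=\mathbf 1\{x=x'\}$. Let $\mu$ have $m\le N/2$ atoms of mass $1/N$ and one further atom, so that $\tau_{m+1}=0$. An atom missed by the templates has $h(x)=0$. Hence the expected distortion is at least $(m/N)(1-1/N)^N\ge m/(4N)$.

## 4 Global Convergence Analysis

The Euclidean gradient of the energy is $\nabla F(U)=-2\,\mathbb E[yz^\top]$. Let $R(U)$ be the matrix whose $i$th row is

$$
(I-u_iu_i^\top)\,\mathbb E[y_iz].
$$

The averaged form of (3) is $\dot U=R(U)$. Although the problem is nonconvex, a Polyak–Łojasiewicz inequality holds on all of $\mathcal M$.

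**Proposition 4.1.** Under Assumption 2.3, $\|R(U)\|^2\ge s\,(F(U)-F_*)$ for every $U\in\mathcal M$.

The proof is in §7.2. The sublevel sets of $F$ are compact subsets of $\mathcal M$, and $\dot F=-2\|R\|^2$ along the averaged flow. Thus $F-F_*$ decays at least as fast as $e^{-2st}$ from every initial point. The next theorem, proved in §7.4, treats the online rule itself.

**Theorem 4.2 (Online Convergence).** Let Assumptions 2.1 and 2.3 hold. Run (3) from $U_0=I$, with one fresh input per step. Given $T\ge1$ and $\delta\in(0,1)$, suppose that

$$
\varepsilon_\eta:=2\cdot10^5\,\eta\,N^7s^{-5}\log(3T/\delta)\le1 .
$$

With probability at least $1-\delta$, for all $t\le T$ we have $U_t\in\mathcal M$ and

$$
F(U_t)-F_*\le2Ne^{-\eta st}+\varepsilon_\eta .
$$

For a fixed network, the choice $\eta=\log T/(sT)$ gives optimization error $O(\log^2T/T)$. We also obtain a bound that is uniform over all instances.

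**Corollary 4.3 (Finite-Sample).** Let $\varepsilon,\delta\in(0,1)$ and $\sigma=\varepsilon/(9\sqrt N)$. There are $\eta$ and $T=\widetilde O((N/\varepsilon)^{13})$, depending only on $N,\varepsilon,\delta$, with the following property. For every kernel and distribution satisfying Assumption 2.1, and every set of templates,

$$
\mathcal D(z_{U_T})\le\beta+\varepsilon\qquad\text{with probability at least }1-\delta .
$$

*Proof.* Take $s=\sigma^2$ and $\eta=\log(6N/\varepsilon)/(sT)$. Then $3\sigma\sqrt N=2Ne^{-\eta sT}=\varepsilon/3$. Moreover, $\varepsilon_\eta\le\varepsilon/3$ for some $T=\widetilde O(N^7s^{-6}/\varepsilon)$. Combine Theorems 3.1 and 4.2. ∎

Together with Theorem 3.4 and (4), this shows that the network is consistent for (1) for every bounded kernel.

## 5 An Error Floor for the Descent-Ascent Network

The network of Luther and Seung (2022) has templates $w_i$, gains $q_i$, a lateral matrix $L$ and a leak $\gamma\ge0$. Its output $y(x)$ satisfies the first equation below. The other two say that the lateral weights and gains are stationary:

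$$
(L+\gamma I)\,y(x)=\big(q_ik(w_i,x)\big)_{i\le N},\qquad L=\mathbb E\,yy^\top,\qquad q_ik(w_i,w_i)=\mathbb E\,y_ik(w_i,x). \tag{6}
$$

We call any solution of (6) an *equilibrium*. The templates may lie anywhere in $\mathbb R^d$, so this definition covers every rule for learning them.

Their experiments use the Gaussian kernel and the power-cosine kernels $k_\alpha(x,x')=\|x\|\|x'\|\cos^\alpha\angle(x,x')$, where $\alpha$ is a positive integer.

**Theorem 5.1 (Error Floor).** Let Assumption 2.1 hold.

(i) Suppose that one of the following holds:

- $k$ is a Gaussian or Matérn kernel with $k(x,x)=1$, and $\mu$ is not a point mass.
- $k=k_\alpha$ with $\alpha\ge2$, and $0<|\cos\angle(x,x')|<1$ with positive probability.

Then there is $c(k,\mu)>0$ such that every equilibrium, at every width and every leak, has $\mathcal S(y)\ge c(k,\mu)$.

(ii) If $k=k_\alpha$ and $\mu=\omega$, then every equilibrium satisfies

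$$
\frac{\sqrt{\mathcal S(y)}}{\|K\|}\ \ge\ 1-\frac{\operatorname{tr}K^{4/3}\,\operatorname{tr}K^{5/3}}{\operatorname{tr}K\,\operatorname{tr}K^2}.
$$

As $\alpha\to\infty$, the right side tends to $1-(9/10)^{(d-1)/2}$.

The proof is in §7.5. Part (i) includes finite data sets, for which an exact finite-dimensional code exists. Part (ii) shows that the floor can be arbitrarily close to the error of the code $y\equiv0$.

## 6 Case Studies of Standard Kernels

For smooth kernels, $\beta$ is much smaller than Theorem 3.4 suggests. Let $\mathcal V$ be a finite-dimensional space of functions that contains the constants. We call the templates *exact for $\mathcal V$* if there are weights $\pi_i\ge0$ with

$$
\sum_i\pi_if(w_i)g(w_i)=\mathbb E[fg]\qquad\text{for all }f,g\in\mathcal V .
$$

**Lemma 6.1.** If the templates are exact for $\mathcal V$, then $\beta\le4\sup_x\|\phi(x)-\phi_0(x)\|^2$ for every $\phi_0\in\mathcal V\otimes\mathcal H$.

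**Theorem 6.2 (Width Bounds).** Let Assumption 2.1 hold, and let the templates be independent draws from $\mu$.

(i) If $k$ has finite rank, then almost surely $\beta=0$ for all sufficiently large $N$.

(ii) Let $\mu$ have a density in $[\rho_-,\rho_+]$ with respect to $\omega$, where $\rho_->0$. Let $k$ be a continuous rotation-invariant kernel on $\mathbb S^{d-1}$ with $k(x,x)=1$. Write $a_\ell$ for its eigenvalue under $\omega$ on the $m_\ell$-dimensional space of spherical harmonics of degree $\ell$. If $n\ge1$ and $N\ge Cn^{d-1}\log(2n/\delta)$, then with probability at least $1-\delta$,

$$
\beta\le4\sum_{\ell>n}m_\ell a_\ell .
$$

If $a_\ell$ is nonincreasing, $m\ge1$ and $N\ge Cm\log(2m/\delta)$, then with the same probability,

$$
\beta\le4\tau_m/\rho_- .
$$

Here $C$ depends only on $d,\rho_-,\rho_+$.

(iii) Let $\mu$ have a density in $[\rho_-,\rho_+]$ on $[0,1]^d$, where $\rho_->0$. Let $\phi$ belong to the Hölder class $C^r([0,1]^d;\mathcal H)$. If $n\ge1$ and $N\ge Cn^d\log(2n/\delta)$, then $\beta\le Cn^{-2r}$ with probability at least $1-\delta$. Here $C$ may also depend on $r$ and on the Hölder norm.

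The lemma and the theorem are proved in §7.6. By Corollary 4.3, the online network attains each of these bounds up to any prescribed $\varepsilon$.

**Power-cosine kernels.** These have finite rank. A fixed finite width therefore gives arbitrarily small strain, including on the instances of Theorem 5.1(ii).

**Gaussian and Matérn kernels.** On the sphere, the Gaussian kernel is $\exp(b(x^\top x'-1))$. Its eigenvalues are proportional to the modified Bessel functions $I_{\ell+d/2-1}(b)$, which decrease in $\ell$. The same holds for mixtures of Gaussian kernels, such as Matérn kernels. For all of them, width $O(m\log m)$ gives distortion $O(\tau_m)$, while no $m$-dimensional code has distortion below $\tau_m$.

For the Gaussian kernel, Taylor terms of degree at most $n$ contribute only to harmonics of degree at most $n$. Hence $\sum_{\ell>n}m_\ell a_\ell\le b^{n+1}/(n+1)!$. At fixed confidence, width $O(\log^{d-1}(1/\varepsilon))$ therefore suffices for strain $\varepsilon$.

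## 7 Proofs

### 7.1 Proof of Proposition 3.2

Fix $p\in\mathbb R_+^N$. Put $B=\operatorname{diag}(p)^{1/2}\Psi$ and $V=\operatorname{diag}(p)^{1/2}U$. Both $\Psi$ and $U$ have unit rows, and $\Psi\phi(x)=Uz_U(x)$. Therefore

$$
B^*B=X_p,\qquad\|B\|^2=\|V\|^2=\sum_ip_i,\qquad B\Phi=VZ .
$$

By (A.1),

$$
\beta_p:=d_B(X_p,\Sigma)^2=\|B\|^2+\|\Phi\|^2-2\|B\Phi\|_1. \tag{7}
$$

Extend $\Phi$ and $Z$ by zero to $\mathcal G=L^2(\mu)\oplus\mathbb R^N$. The singular value decomposition of $B\Phi$ provides an isometry $J:\mathbb R^N\to\mathcal G$ with $\operatorname{tr}(JB\Phi)=\|B\Phi\|_1$. Set $\Phi_1=(JB)^*$ and $Z_1=(JV)^*$. Then $\Phi_1^*\Phi=Z_1^*Z$ and $\|\Phi_1\|=\|Z_1\|=\|B\|$. It follows that

$$
\|\Phi_1-\Phi\|^2=\beta_p,\qquad\|Z_1-Z\|^2=\beta_p+\|Z\|^2-\|\Phi\|^2. \tag{8}
$$

Consider two operators from $\mathcal G$ to $\mathbb R^N\oplus\mathcal H$:

$$
P=\frac12\begin{pmatrix}Z_1+Z\\ \Phi_1-\Phi\end{pmatrix},\qquad
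Q=\frac12\begin{pmatrix}Z_1-Z\\ \Phi_1+\Phi\end{pmatrix}.
$$

They have the same Gram operator, because

$$
P^*P-Q^*Q=\tfrac12\big(Z_1^*Z+Z^*Z_1-\Phi_1^*\Phi-\Phi^*\Phi_1\big)=0 .
$$

The distance from $P$ to $(Z,0)$ equals $\frac12(\|Z_1-Z\|^2+\|\Phi_1-\Phi\|^2)^{1/2}$, and so does the distance from $Q$ to $(0,\Phi)$. By (A.2), (A.3), the triangle inequality and (8),

$$
\mathcal D(z_U)\le\big(d_B(\hat K,P^*P)+d_B(Q^*Q,K)\big)^2\le2\beta_p+\|Z\|^2-\|\Phi\|^2 .
$$

Finally, $\|Z\|^2=\mathbb E\|z_U\|^2$ and $\|\Phi\|^2=\operatorname{tr}K$. Take the infimum over $p$. ∎

### 7.2 Proofs of Propositions 3.3 and 4.1

As $U$ ranges over $\mathcal M$, the matrix $\Gamma=UU^\top$ ranges over the positive definite matrices with unit diagonal. This set is bounded and convex. The convex function $\operatorname{tr}(A\Gamma^{-1})$ diverges as $\Gamma$ becomes singular, so it has a minimizer $\Gamma_*$. Stationarity in the off-diagonal entries gives

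$$
\Gamma_*^{-1}A\,\Gamma_*^{-1}=D=\operatorname{diag}(\nu),\qquad F_*=\operatorname{tr}(D\Gamma_*)=\sum_i\nu_i. \tag{9}
$$

By Jensen's inequality, $\nu_i\ge s(\Gamma_*^{-2})_{ii}\ge s\,((\Gamma_*)_{ii})^{-2}=s$.

*Proof of Proposition 3.3.* Let $B=D^{1/2}\Psi$. By (9),

$$
(D^{1/2}\Gamma_*D^{1/2})^2=D^{1/2}AD^{1/2}=(B\Phi)(B\Phi)^*+\sigma^2D .
$$

Thus $F_*$ is the trace norm of the block operator $[\,B\Phi,\ \sigma D^{1/2}\,]$, and

$$
F_*\le\|B\Phi\|_1+\sigma\sum_i\sqrt{\nu_i}\le\|B\Phi\|_1+\sigma\sqrt{NF_*}.
$$

Applying (7) with $p=t^2\nu$ gives $\beta\le t^2F_*+\operatorname{tr}K-2t\|B\Phi\|_1$ for every $t\ge0$. Minimizing over $t$ yields $\|B\Phi\|_1^2\le F_*(\operatorname{tr}K-\beta)$. Substitute this bound and divide by $\sqrt{F_*}$. ∎

*Proof of Proposition 4.1.* Let $\Gamma=UU^\top$ and $\Delta=\Gamma_*-\Gamma$. The diagonal of $\Delta$ is zero. Using (9) and the identity $\Gamma_*\Gamma^{-1}\Gamma_*=\Gamma+2\Delta+\Delta\Gamma^{-1}\Delta$, we obtain

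$$
F(U)-F_*=\operatorname{tr}(D\Delta\Gamma^{-1}\Delta)\ge s\|\Delta U^{-\top}\|^2. \tag{10}
$$

Let $\Omega=\Gamma^{-1}A\Gamma^{-1}=\mathbb E\,yy^\top$. Since $\mathbb E\,yz^\top=\Omega U$, we have $R(U)=(\Omega-D')U$ for some diagonal matrix $D'$. Convexity in $\Gamma$ gives

$$
F(U)-F_*\le\langle\Omega,\Delta\rangle=\langle\Omega-D',\Delta\rangle=\langle R(U),\Delta U^{-\top}\rangle .
$$

By Cauchy–Schwarz and (10), the right side is at most $\|R(U)\|\sqrt{(F(U)-F_*)/s}$. ∎

### 7.3 Proof of Theorem 3.4

The choice $p_i=k(w_i,w_i)/N$ gives $X_p=\Sigma_N:=N^{-1}\sum_i\phi(w_i)\otimes\phi(w_i)$. Let $e_j$ be the orthonormal eigenvectors of $\Sigma$ with $\lambda_j>0$. By (A.2) and $\mathbb E\operatorname{tr}\Sigma_N=\operatorname{tr}\Sigma$,

$$
\mathbb E\beta\le\mathbb E\|\Sigma_N^{1/2}-\Sigma^{1/2}\|^2=2\sum_j\Big(\lambda_j-\sqrt{\lambda_j}\,\mathbb E\langle e_j,\Sigma_N^{1/2}e_j\rangle\Big).
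$$

Each expression in parentheses is at most $\lambda_j$. We show that it is also at most $1/(2N)$.

For $t\ge0$ we have $\sqrt t\ge(3t-t^2)/2$, since $2u-3u^2+u^4=u(u-1)^2(u+2)$. Apply this inequality to the operator $\Sigma_N/\lambda_j$. Independence and $\|\phi\|\le1$ give $\mathbb E\|\Sigma_Ne_j\|^2\le\lambda_j^2+\lambda_j/N$. Hence

$$
\sqrt{\lambda_j}\,\mathbb E\langle e_j,\Sigma_N^{1/2}e_j\rangle\ge\frac{3\lambda_j}2-\frac{\mathbb E\|\Sigma_Ne_j\|^2}{2\lambda_j}\ge\lambda_j-\frac1{2N}.\qquad∎
$$

### 7.4 Proof of Theorem 4.2

Set $\kappa=\sqrt{3N/s}$, $M=4N\kappa^3$ and $b=126N\kappa^2M^2$. The following one-step bound is proved in Appendix B.

**Lemma 7.1.** Suppose that $F(U)\le3N$ and $4\eta\kappa M\le1$. Then almost surely $\|yz^\top\|\le M$, the next iterate $U^+$ lies in $\mathcal M$, and

$$
F(U^+)\le F(U)-2\eta\langle R(U),yz^\top\rangle+b\eta^2 .
$$

The assumption $\varepsilon_\eta\le1$ implies $4\eta\kappa M=144\eta N^3/s^2\le1$ and $\eta s<1$. Also $F(U_0)=\operatorname{tr}A\le N+1\le2N$. Let $T_*$ be the first time at which $F(U_t)>3N$. For $t\le T_*$, put $G_t=F(U_t)-F_*$.

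We use a recursion for the moment generating function, as in Harvey et al. (2019). Condition on the past at a time $t<T_*$, and write $R=R(U_t)$. The variable $\langle R,yz^\top\rangle$ has mean $\|R\|^2$ and absolute value at most $M\|R\|$. With $\theta=1/(2\eta M^2)$, Hoeffding's lemma and Proposition 4.1 give

$$
\begin{aligned}
\mathbb E_t\,e^{\theta G_{t+1}}
&\le\exp\big(\theta G_t-2\theta\eta\|R\|^2+2\theta^2\eta^2M^2\|R\|^2+\theta b\eta^2\big)\\
&\le\exp\big(\theta(1-\eta s)G_t+\theta b\eta^2\big).
\end{aligned}
$$

Let $E_t=\mathbb E[e^{\theta G_t}\mathbf 1\{t\le T_*\}]$. Jensen's inequality yields $E_{t+1}\le e^{\theta b\eta^2}E_t^{1-\eta s}$. Iterating,

$$
\log E_t\le\theta\big(e^{-\eta st}G_0+b\eta/s\big).
$$

Apply Markov's inequality and a union bound. With probability at least $1-\delta$, every $t\le\min\{T,T_*\}$ satisfies

$$
G_t\le e^{-\eta st}G_0+\frac{b\eta}s+2\eta M^2\log\frac T\delta\le e^{-\eta st}G_0+\varepsilon_\eta .
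$$

The last step uses $M^2=432N^5/s^3$ and $b=163296N^7/s^4$. On this event, $T_*\le T$ would imply $F(U_{T_*})\le F(U_0)+1\le3N$, a contradiction. Hence $T_*>T$, and the theorem follows from $G_0\le2N$. ∎

### 7.5 Proof of Theorem 5.1

Define $Yf=\mathbb E[fy]$, $\hat K=Y^*Y$ and $(Wv)_i=q_i\langle\phi(w_i),v\rangle$. The first two equations in (6) say that $(L+\gamma)Y=W\Phi$ and $L=YY^*$. Multiplying the third by $q_i$ and summing gives

$$
\|W\|^2=\langle W,Y\Phi^*\rangle=\langle W\Phi,Y\rangle=\operatorname{tr}\hat K(\hat K+\gamma). \tag{11}
$$

Since $\|Y\Phi^*\|^2=\langle\hat K,K\rangle$, it follows that $\|Y\Phi^*-W\|^2=\langle\hat K,K\rangle-\|W\|^2$. Thus $\|\hat K\|^2\le\|W\|^2\le\langle\hat K,K\rangle$, which implies $\|\hat K\|\le\|K\|\le1$. Writing $e=\|K-\hat K\|$, we conclude that

$$
\|W\|\le\|K\|,\qquad\|Y\Phi^*-W\|^2\le\langle\hat K,K-\hat K\rangle\le e. \tag{12}
$$

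*Part (i).* Let $H:\mathcal H\to\mathbb R^m$ be a bounded operator such that $g=H\phi$ satisfies $\|g(w)\|^2\le k(w,w)$ for all $w\in\mathbb R^d$. Define $a\ge0$ by

$$
a^2=\mathbb E\big[k(x,x')\,g(x)^\top g(x')\big].
$$

Since $|g(x)^\top g(x')|\le1$ almost surely, Cauchy–Schwarz gives

$$
\|Y\Phi^*H^*\|^2=\mathbb E\big[y(x)^\top y(x')\,g(x)^\top g(x')\big]\ge a^2-e .
$$

On the other hand, $\|WH^*\|^2=\sum_iq_i^2\|g(w_i)\|^2\le\|W\|^2$. With (12), these bounds give $a-\sqrt e\le\|K\|+\|H\|_{\rm op}\sqrt e$. Therefore

$$
\mathcal S(y)=e^2\ge\left(\frac{(a-\|K\|)_+}{1+\|H\|_{\rm op}}\right)^4 .
$$

The right side does not depend on the equilibrium. It remains to find $H$ with $a^2>\|K\|^2=\mathbb E\,k(x,x')^2$.

For Gaussian and Matérn kernels, the reproducing kernel Hilbert space is uniformly dense in $C_0(\mathbb R^d)$ (Sriperumbudur et al., 2011). We can thus choose a scalar $g$ with $|g|\le1$ that is arbitrarily close to $1$ in $L^2(\mu)$. Then $a^2$ is arbitrarily close to $\mathbb E\,k(x,x')$. This exceeds $\mathbb E\,k(x,x')^2$, because $0<k(x,x')<1$ whenever $x\ne x'$.

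For $k_\alpha$, take $\phi(x)=\|x\|(x/\|x\|)^{\otimes\alpha}$, and let $H$ contract the tensor indices in pairs. This gives $g(x)=\|x\|$ for even $\alpha$ and $g(x)=x$ for odd $\alpha$. With $\chi=\cos\angle(x,x')$,

$$
a^2-\|K\|^2=\mathbb E\Big[\|x\|^2\|x'\|^2\big(\chi^{2\lceil\alpha/2\rceil}-\chi^{2\alpha}\big)\Big]>0 .
$$

*Part (ii).* Let $P=\Phi^*W^*W\Phi=\hat K(\hat K+\gamma)^2$. Let $f_{\ell j}$, $j\le m_\ell$, be orthonormal spherical harmonics of degree $\ell$, with $Kf_{\ell j}=a_\ell f_{\ell j}$. The kernel is positively homogeneous in each argument, and $\sum_jf_{\ell j}^2\equiv m_\ell$. Therefore

$$
\sum_j\langle f_{\ell j},Pf_{\ell j}\rangle=m_\ell a_\ell^2\|W\|^2 .
$$

For $0<r<1$, Jensen's inequality then gives

$$
\sum_j\langle f_{\ell j},P^rf_{\ell j}\rangle\le m_\ell\big(a_\ell^2\|W\|^2\big)^r. \tag{13}
$$

We have $\hat K(\hat K+\gamma)\preceq P^{2/3}$ and $\hat K\preceq P^{1/3}$. The first relation, together with (11) and (13), gives $\|W\|^{2/3}\le\operatorname{tr}K^{4/3}$. The second gives

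$$
\langle\hat K,K\rangle\le\|W\|^{2/3}\operatorname{tr}K^{5/3}\le\operatorname{tr}K^{4/3}\operatorname{tr}K^{5/3}.
$$

The stated bound follows from $e\|K\|\ge\langle K-\hat K,K\rangle$ and $\operatorname{tr}K=1$.

For the limit, we use the Funk–Hecke formula (Dai and Xu, 2013). The nonzero eigenvalues have $\ell\le\alpha$ and $\ell\equiv\alpha\pmod2$, and they satisfy

$$
\frac{a_{\ell+2}}{a_\ell}=\frac{\alpha-\ell}{\alpha+\ell+d}\le e^{-2\ell/\alpha}.
$$

Hence $a_\ell/\lambda_1\le e^{-(\ell-2)^2/(2\alpha)}$ for $\ell\ge2$. Along the admissible degrees, $a_\ell/\lambda_1\to e^{-u^2/2}$ when $\ell/\sqrt\alpha\to u$. Since $m_\ell$ is asymptotically proportional to $\ell^{d-2}$, dominated convergence gives, for each $t>0$,

$$
\operatorname{tr}K^t\sim c_d\,\lambda_1^t\,(\alpha/t)^{(d-1)/2}\qquad\text{as }\alpha\to\infty .
$$

The ratio of traces therefore tends to $\big(2/(\frac43\cdot\frac53)\big)^{(d-1)/2}=(9/10)^{(d-1)/2}$. ∎

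### 7.6 Proofs of Lemma 6.1 and Theorem 6.2

*Proof of Lemma 6.1.* For any probability measure $\pi$, apply (A.2) to the maps $v\mapsto\langle v,\phi\rangle$ and $v\mapsto\langle v,\phi_0\rangle$ from $\mathcal H$ into $L^2(\pi)$. This gives

$$
d_B\Big(\int\phi\otimes\phi\,d\pi,\ \int\phi_0\otimes\phi_0\,d\pi\Big)\le\sup_x\|\phi(x)-\phi_0(x)\| .
$$

Use this bound for $\mu$ and for $\sum_i\pi_i\delta_{w_i}$, which has mass one because $1\in\mathcal V$. By exactness, the two second moments of $\phi_0$ agree. The two second moments of $\phi$ are $\Sigma$ and $X_p$, with $p_i=\pi_ik(w_i,w_i)$. The triangle inequality completes the proof. ∎

*Proof of Theorem 6.2.* Write $\mathcal V^2$ for the span of the products of two elements of $\mathcal V$.

(i) Let $\mathcal V$ be spanned by $1$ and the coordinates of $\phi$. Let $f=(f_1,\dots,f_J)$ be an orthonormal basis of $\mathcal V^2$ in $L^2(\mu)$, with $f_1=1$. It is bounded almost surely, and $Q_N=N^{-1}\sum_if(w_i)f(w_i)^\top\to I$ almost surely.

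For large $N$, put $\pi_i=N^{-1}f(w_i)^\top Q_N^{-1}\,\mathbb Ef$. Then $\sum_i\pi_if(w_i)=\mathbb Ef$. Since $\mathbb Ef=(1,0,\dots,0)$, we have $N\pi_i\to1$ uniformly in $i$, so the weights are eventually positive. Elements of $\mathcal V^2$ that vanish $\mu$-almost everywhere also vanish at all templates almost surely. Apply Lemma 6.1 with $\phi_0=\phi$.

For the remaining parts we use Farkas' lemma. It says that the templates are exact if every $f\in\mathcal V^2$ that is nonpositive at all templates has $\mathbb Ef\le0$. Equivalently, every such $f$ must satisfy

$$
\mathbb Ef_+\le\tfrac12\mathbb E|f| . \tag{14}
$$

(ii) Let $\mathcal V$ consist of the spherical polynomials of degree at most $n$. Suppose that each point of the sphere is within geodesic distance $r_0\le1/(2n)$ of a template. If $f\in\mathcal V^2$ is nonpositive at the templates, then

$$
f_+(x)\le r_0\sup_{B(x,1/(2n))}\|\nabla f\| .
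$$

Lemma B.1 gives $\mathbb Ef_+\le C_d\,nr_0(\rho_+/\rho_-)\,\mathbb E|f|$. Thus (14) holds for $r_0=c/n$.

Cover the sphere by $Cn^{d-1}$ caps of radius $r_0/2$. The probability that some cap contains no template is at most $Cn^{d-1}\exp(-cN/n^{d-1})\le\delta$. So the templates are exact with probability at least $1-\delta$.

Take $\phi=(\sqrt{a_\ell}f_{\ell j})_{\ell,j}$, and let $\phi_0$ be its truncation to $\ell\le n$. Then $\|\phi-\phi_0\|^2\equiv\sum_{\ell>n}m_\ell a_\ell$, and Lemma 6.1 gives the first claim.

For the second claim, choose the least $n\ge1$ with $\dim\mathcal V\ge m$, so that $n^{d-1}\le Cm$. By monotonicity, $\sum_{\ell>n}m_\ell a_\ell$ is at most the rank-$m$ PCA error under $\omega$. That error is at most $\tau_m/\rho_-$, because $\mu\ge\rho_-\omega$.

(iii) Divide the cube into $n^d$ equal cells. Let $\mathcal V$ consist of the piecewise polynomials of degree less than $r$. Taylor expansion in each cell gives $\phi_0$ with $\sup\|\phi-\phi_0\|\le Cn^{-r}$.

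Divide each cell into $J^d$ equal subcells, and suppose that every subcell contains a template. Let $f\in\mathcal V^2$ be nonpositive at the templates. On each cell $Q$, rescaling and equivalence of norms on polynomials of bounded degree give

$$
\sup_Qf_+\le\frac{\sqrt d}{nJ}\sup_Q\|\nabla f\|\le\frac CJ\cdot\frac1{|Q|}\int_Q|f| .
$$

For a sufficiently large constant $J$, this implies (14). Some subcell is empty with probability at most $(nJ)^d\exp(-\rho_-N/(nJ)^d)\le\delta$. Apply Lemma 6.1. ∎

## 8 Summary

A recurrent circuit with one normalized Hebbian rule solves kernel similarity matching for every bounded kernel. On spheres, for the kernels and densities of Theorem 6.2(ii), its width is within a logarithmic factor of that of kernel PCA. The earlier descent-ascent network is inconsistent for every nonlinear kernel on which it was tested.

The guarantees have limits. The exponent in Corollary 4.3 is large, and we do not claim that it is sharp. The constants in Theorem 6.2 depend on the dimension. The analysis also assumes that the activities settle between updates and that the templates stay fixed. Whether local learning of the templates can reduce the width further remains open.

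## Appendix A Preliminaries for the Bures Distance

For positive trace-class operators on a Hilbert space, define

$$
d_B(X,X')^2=\operatorname{tr}X+\operatorname{tr}X'-2\|X^{1/2}X'^{1/2}\|_1 .
$$

The function $d_B$ is a metric (Bhatia et al., 2019; Masarotto et al., 2019). If $P$ and $Q$ are Hilbert–Schmidt operators with the same domain, their polar decompositions give

$$
d_B(P^*P,Q^*Q)^2=\|P\|^2+\|Q\|^2-2\|PQ^*\|_1. \tag{A.1}
$$

If they also have the same codomain, then $\operatorname{tr}(PQ^*)\le\|PQ^*\|_1$, so

$$
d_B(P^*P,Q^*Q)\le\|P-Q\|. \tag{A.2}
$$

Finally, $\mathbb E\|Oz-\phi\|^2=\|Z\|^2+\|\Phi\|^2-2\operatorname{tr}(O^*\Phi Z^*)$. The maximum of the last trace over isometries $O$ is $\|\Phi Z^*\|_1$. Hence

$$
\mathcal D(z)=d_B(\hat K,K)^2. \tag{A.3}
$$

## Appendix B Deferred Auxiliary Proofs

*Proof of Lemma 7.1.* We have $\|U^{-1}\|_{\rm op}^2\le F(U)/s\le\kappa^2$ and $\|\tilde h\|\le2\sqrt N$. By (2), $\|yz^\top\|\le4N\kappa^3=M$.

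We first bound the effect of normalization. Let $u$ be a unit vector, let $\|v\|\le1/2$, and set $v^\perp=(I-uu^\top)v$ and $u^+=(u+v)/\|u+v\|$. Then

$$
\|u^+-u\|\le2\|v\|,\qquad\|u^+-u-v^\perp\|\le5\|v\|^2 .
$$

The first bound follows from $\big|\|u+v\|-1\big|\le\|v\|$. For the second, the component along $u$ has size at most $\|v^\perp\|^2/\|u+v\|^2\le4\|v\|^2$. The orthogonal component has norm at most $2\|v\|^2$.

Apply these bounds to each row with $v=\eta y_iz$. We obtain $U^+-U=\eta G+Q$, where $G$ is the row-wise tangential part of $yz^\top$ and $\|Q\|\le5\eta^2M^2$. The matrix $E=U^{-1}(U^+-U)$ satisfies $\|E\|_{\rm op}\le2\eta\kappa M\le1/2$. Hence $U^+=U(I+E)$ is invertible.

Write $(I+E)^{-1}=I+J$. Then $\|J\|_{\rm op}\le2\|E\|_{\rm op}$ and $\|J+E\|_{\rm op}\le2\|E\|_{\rm op}^2$. Let $\Lambda=U^{-1}AU^{-\top}\succeq0$, whose trace is $F(U)$. Then

$$
F(U^+)=\operatorname{tr}\big((I+J)\Lambda(I+J)^\top\big)\le F(U)-2\operatorname{tr}(E\Lambda)+8\|E\|_{\rm op}^2F(U).
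$$

Since $U^{-\top}\Lambda=\mathbb E\,yz^\top$ and row-wise projection is self-adjoint,

$$
\operatorname{tr}(E\Lambda)=\eta\langle R(U),yz^\top\rangle+\operatorname{tr}(U^{-1}Q\Lambda),\qquad|\operatorname{tr}(U^{-1}Q\Lambda)|\le5\kappa\eta^2M^2F(U).
$$

The second-order terms total at most $(10\kappa+32\kappa^2)\eta^2M^2F(U)\le b\eta^2$, because $\kappa\ge1$ and $F(U)\le3N$. ∎

**Lemma B.1.** Let $B(x,r)$ denote a geodesic cap. Every spherical polynomial $f$ of degree at most $n$, where $n\ge1$, satisfies

$$
\int\sup_{B(x,1/n)}\|\nabla f\|\,d\omega(x)\le C_d\,n\int|f|\,d\omega .
$$

*Proof.* The rotation fields $D_{ab}=x_a\partial_b-x_b\partial_a$ preserve polynomials of degree at most $n$. Along each orbit of such a field, a polynomial $g$ of this kind is a trigonometric polynomial of degree at most $n$. The $L^1$ Bernstein inequality on the circle therefore gives

$$
\int|D_{ab}g|\,d\omega\le n\int|g|\,d\omega .
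$$

Let $|D^jg|$ be the sum of the absolute values of all $j$-fold derivatives along these fields. The fields span every tangent space. The Sobolev inequality, rescaled to a cap $B=B(x,1/n)$, thus gives

$$
\sup_B|g|\le C_d\sum_{j=0}^d\frac{n^{-j}}{\omega(B)}\int_B|D^jg|\,d\omega .
$$

Integrating over $x$ and iterating Bernstein's inequality yields

$$
\int\sup_{B(x,1/n)}|g|\,d\omega(x)\le C_d\int|g|\,d\omega .
$$

Apply this to each $g=D_{ab}f$. The lemma follows from $\|\nabla f\|\le\sum_{a<b}|D_{ab}f|$ and one more use of Bernstein's inequality. ∎
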